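# A short proof of Birgé's inequalities for robust tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le Cam showed in 1973 that estimators can be built from tests between Hellinger balls. Forty years later, Birgé proved two moment inequalities which control the errors of an explicit test of this kind under every distribution of the data, inside the balls or not. The aim of this paper is to give a shorter proof of these inequalities, for the same statistic and with the same constants. Once the statistic is subtracted from a suitable constant, the main step is to integrate the inequality $x^2-y^2\ge 2y(x-y)$.

*AMS subject classifications:* Primary 62G10, 62G35.

*Keywords and phrases:* Robust testing, Hellinger distance, Hellinger affinity.

## 1. Introduction

The problem considered here goes back to Le Cam [8], who derived estimators of an unknown distribution from tests between small neighbourhoods of the candidate distributions. Tests between neighbourhoods had already been studied for the sake of robustness, notably by Huber [7]. The neighbourhoods suited to Le Cam's method are balls for the Hellinger distance $h$. For two probabilities $P$ and $Q$ with densities $p$ and $q$ with respect to $\mu$, this distance and the affinity $\rho$ are defined by

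$$\rho(P,Q)=\int\sqrt{pq}\,d\mu,\qquad h^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2\,d\mu=1-\rho(P,Q).\tag{1.1}$$

Birgé constructed an explicit test between two Hellinger balls in [2] and later based a general method of model selection on such tests [3]. In [4] he showed that the errors of his test can be bounded for an arbitrary true distribution, with an exponent which is an affine function of its squared distance to the relevant centre. This is the content of Theorem 2 of [4], the main result of that paper. His tests for independent observations, conditional densities and Markov transitions are all deduced from it. The same test is used in the V-fold procedure of [5].

I shall give a short and self-contained proof of that theorem in its full form. The statistic and the statement are Birgé's, and the elementary inequality that I integrate is the one behind Baraud's variational formula for the affinity [1]. The contribution of this paper is to apply that inequality to a constant minus the statistic, which removes most of the original computation.

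## 2. A brief review of the known arguments

### 2.1. Closest points of convex sets

The classical way to test between two convex sets of probabilities is to use the likelihood ratio of a pair of closest points. One may consult [2] and Section 16.4 of [9] for tests between convex sets, and [6] for a treatment by convex optimization. For two disjoint balls of equal radius centred at $P_0$ and $P_1$, the closest points $P_\xi$ and $P_{1-\xi}$ have square-root densities on the circular arc joining those of the centres. This approach bounds the errors for distributions which belong to the balls. It does not by itself give the inequalities of [4], which hold for all distributions.

### 2.2. Bounds for an arbitrary distribution

The only earlier proof of the full theorem that I know is in Section 3.3 of [4]. It first finds an upper bound $\lambda$ for $\phi_\xi=\sqrt{dP_{1-\xi}/dP_\xi}$. A lemma then bounds the mean of $\phi_\xi$ under a distribution $R$ by

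$$2\lambda h^2(R,P_\xi)+2\rho(R,P_{1-\xi})-\rho(P_\xi,P_{1-\xi}).\tag{2.1}$$

This expression compares $R$ with $P_\xi$ and $P_{1-\xi}$, whereas the theorem compares it with $P_0$. Most of the proof is spent on the conversion. The function $\sqrt{dR/d\mu}$ is projected onto the plane of the arc, the projection is written in polar coordinates, and two rounds of trigonometric identities show that (2.1) depends on $R$ only through $\rho(R,P_0)$.

Two other arguments are close to mine. Baraud ([1], Propositions 1 and 2) observed that, for densities $s,t,q$,

$$2\int\sqrt{st}\,d\mu\le\int\sqrt{tq}\,d\mu+\int s\sqrt{t/q}\,d\mu,\tag{2.2}$$

and built a different test from this fact. Modak, Balakrishnan and Suresh ([10], Theorem 4) recently bounded the mean of a variant of Baraud's statistic, based on the midpoint of the arc. They complete two squares, use the linear relation between the midpoint and the endpoints to bound the remainder, and expand again so that the affinity with $P_1$ cancels. Their result does not concern $\phi_\xi$.

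Below, the linear relation is used first. The affinity $\rho(R,P_0)$ is then the only one involving $R$ that ever appears, so that no conversion or cancellation is needed.

## 3. The main result

### 3.1. Preliminaries

Let $P_0\ne P_1$ be probabilities on a measurable space $\Xi$, dominated by a $\sigma$-finite measure $\mu$. We fix finite nonnegative versions $v_0,v_1$ of the square roots of their densities and write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb L_2(\mu)$. Let $\omega\in(0,\pi/2]$ be given by $\cos\omega=\rho(P_0,P_1)=\langle v_0,v_1\rangle$. The function $w=(v_1-v_0\cos\omega)/\sin\omega$ has norm one and is orthogonal to $v_0$. The arc from $v_0$ to $v_1$ consists of the functions

$$v_\beta=\frac{\sin((1-\beta)\omega)\,v_0+\sin(\beta\omega)\,v_1}{\sin\omega}=\cos(\beta\omega)\,v_0+\sin(\beta\omega)\,w,\qquad 0\le\beta\le1.\tag{3.1}$$

By the first expression, $v_\beta\ge0$ and, for $0<\beta<1$, $v_\beta$ vanishes exactly where $v_0=v_1=0$. By the second,

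$$\langle v_\alpha,v_\beta\rangle=\cos((\alpha-\beta)\omega).\tag{3.2}$$

In particular, $P_\beta=v_\beta^2\cdot\mu$ is a probability. We write $\mathbb E_R[f]$ for $\int f\,dR$.

### 3.2. The moment inequalities

**Theorem 1** (Birgé [4], Theorem 2). *Fix $\xi\in(0,1/2)$ and set, with the convention $0/0=1$,*

$$\phi_\xi=\frac{v_{1-\xi}}{v_\xi},\qquad A_\xi=\frac{2\sin((1-2\xi)\omega)}{\sin(\xi\omega)}.$$

*Every probability $R$ on $\Xi$ satisfies*

$$\mathbb E_R[\phi_\xi]\le1-(1-2\xi)^2h^2(P_0,P_1)-A_\xi\big[\xi^2h^2(P_0,P_1)-h^2(R,P_0)\big]\tag{3.3}$$

*and*

$$\mathbb E_R[1/\phi_\xi]\le1-(1-2\xi)^2h^2(P_0,P_1)-A_\xi\big[\xi^2h^2(P_0,P_1)-h^2(R,P_1)\big].\tag{3.4}$$

*For $\xi=1/3$, the right-hand sides equal $1-\frac13h^2(P_0,P_1)+2h^2(R,P_j)$, with $j=0$ and $j=1$ respectively.*

### 3.3. Proof of Theorem 1

Eliminating $w$ between the expressions (3.1) for $v_\xi$ and $v_{1-\xi}$ gives

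$$\sin((1-\xi)\omega)\,v_\xi-\sin(\xi\omega)\,v_{1-\xi}=\sin((1-2\xi)\omega)\,v_0.$$

Set $\lambda=\sin((1-\xi)\omega)/\sin(\xi\omega)>1$ and $g=\lambda-\phi_\xi$. Since $\phi_\xi v_\xi=v_{1-\xi}$ everywhere, this relation reads

$$2g\,v_\xi=A_\xi\,v_0.\tag{3.5}$$

Hence $g\ge0$ where $v_\xi>0$, and $g=\lambda-1$ elsewhere, so that $0\le g\le\lambda$ on $\Xi$.

Let $r$ be the square root of the density of the absolutely continuous part of $R$ with respect to $\mu$, so that $\rho(R,P_0)=\langle r,v_0\rangle$. Using $g\ge0$, the inequality $r^2-v_\xi^2\ge2v_\xi(r-v_\xi)$ and (3.5), we get

$$\mathbb E_{P_\xi}[\phi_\xi]-\mathbb E_R[\phi_\xi]=\mathbb E_R[g]-\mathbb E_{P_\xi}[g]\ \ge\int g\,(r^2-v_\xi^2)\,d\mu\ \ge\ A_\xi\,\langle v_0,\,r-v_\xi\rangle.\tag{3.6}$$

As $\mathbb E_{P_\xi}[\phi_\xi]=\langle v_\xi,v_{1-\xi}\rangle$, it follows from (3.2) that

$$\mathbb E_R[\phi_\xi]\le\cos((1-2\xi)\omega)+A_\xi\big[\cos(\xi\omega)-1+h^2(R,P_0)\big].\tag{3.7}$$

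For $0\le t\le1$, the concavity of the sine on $[0,\pi/2]$ gives

$$\cos(t\omega)=1-2\sin^2(t\omega/2)\le1-2t^2\sin^2(\omega/2)=1-t^2h^2(P_0,P_1).$$

Taking $t=1-2\xi$ and $t=\xi$ turns (3.7) into (3.3). If $P_0$ and $P_1$ are interchanged, $\omega$ and $A_\xi$ are unchanged while $\phi_\xi$ becomes $1/\phi_\xi$, whence (3.4). The last assertion follows from $A_{1/3}=2$. □

### 3.4. Comments on the proof

When $R\ll\mu$, the quantity neglected in (3.6) is exactly $\int g\,(r-v_\xi)^2\,d\mu$, so that (3.7) is an equality for $R=P_\xi$. The same quantity is neglected in [4]. The right-hand side of (3.7) therefore equals (2.1), and the final passage from (3.7) to (3.3) is Birgé's. The simplification lies in reaching (3.7): the two displays (3.5) and (3.6) replace the auxiliary lemma, the separate bound on the ratio, the projection, the polar coordinates and the trigonometric reduction of (2.1).

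In view of (3.5), the last inequality in (3.6) is a form of (2.2) with $t=v_0^2$ and $q=v_\xi^2$. The relation (3.5) also accounts for the constant $A_\xi$, which comes from the linear dependence of three vectors in a plane.

## 4. Some consequences

Nothing in this section is needed for the proof of Theorem 1.

### 4.1. Tests for independent observations

For completeness, let us recall how the error bounds follow, as in Corollary 1 of [4].

**Corollary 1.** *Let $X_1,\dots,X_n$ be independent with arbitrary distributions $R_1,\dots,R_n$. Set $L=\sum_{i=1}^n\log\phi_\xi(X_i)$ and $b=[(1-2\xi)^2+A_\xi\xi^2]\,h^2(P_0,P_1)$. For all $z\in\mathbb R$,*

$$\mathbb P[L\ge z]\le\exp\Big[-z-nb+A_\xi\sum_{i=1}^nh^2(R_i,P_0)\Big]$$

*and*

$$\mathbb P[L\le z]\le\exp\Big[z-nb+A_\xi\sum_{i=1}^nh^2(R_i,P_1)\Big].$$

*Proof.* By Markov's inequality and independence, the two probabilities are at most $e^{-z}\prod_i\mathbb E_{R_i}[\phi_\xi]$ and $e^{z}\prod_i\mathbb E_{R_i}[1/\phi_\xi]$. We bound each factor by Theorem 1 and $1+x\le e^x$. □

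In particular, consider the test based on the sign of $L$ between the two balls of radius $\xi h(P_0,P_1)$ centred at $P_0$ and $P_1$. Both of its errors are at most $\exp[-n(1-2\xi)^2h^2(P_0,P_1)]$.

### 4.2. A slightly sharper bound

The same argument provides an additional negative term.

**Proposition 1.** *The quantity*

$$\frac{A_\xi}{2\cos(\xi\omega)}\big[\rho(R,P_j)-\cos(\xi\omega)\big]^2$$

*may be subtracted from the right-hand side of (3.3) for $j=0$ and from that of (3.4) for $j=1$.*

*Proof.* Write $\rho=\rho(R,P_0)$, $c=\cos(\xi\omega)>0$ and $t=\rho/c$. From $r^2\ge2trv_\xi-t^2v_\xi^2$ and (3.5) we get $\mathbb E_R[g]\ge A_\xi\rho^2/(2c)$, while $\mathbb E_{P_\xi}[g]=A_\xi c/2$. The lower bound $A_\xi(\rho-c)$ in (3.6) can thus be replaced by

$$\frac{A_\xi(\rho^2-c^2)}{2c}=A_\xi(\rho-c)+\frac{A_\xi(\rho-c)^2}{2c},$$

and we conclude as before. □

### 4.3. The midpoint statistic

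The computation in [10] can be shortened in the same way. The statistic used there is $T=(v_0-v_1)/v_{1/2}$, which we set to $0$ where $v_{1/2}=0$. Since $v_0+v_1=2\cos(\omega/2)\,v_{1/2}$, the function $g=T+2\cos(\omega/2)$ is bounded and nonnegative and satisfies $2gv_{1/2}=4v_0$. Moreover $\mathbb E_{P_{1/2}}[T]=0$ by (3.2). The two inequalities of (3.6) then give

$$\mathbb E_R[T]=\mathbb E_R[g]-\mathbb E_{P_{1/2}}[g]\ge4\big[\rho(R,P_0)-\cos(\omega/2)\big],$$

which is the bound established in the proof of Theorem 4 of [10].

## 5. Conclusion

Birgé's inequalities rest on one property of his statistic: where $v_\xi>0$, it is a constant minus a positive multiple of $v_0/v_\xi$. The convexity of the square then bounds its mean under any distribution $R$ by an affine function of $h^2(R,P_0)$. Since neither the statistic nor the constants have been altered, the applications in Sections 4 to 6 of [4], to independent variables, conditional densities and Markov chains, can be based on the present proof without modification.

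## References

[1] Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Relat. Fields* **151** 353–401. Propositions are numbered as in arXiv:0905.1486.

[2] Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* **3** 259–282.

[3] Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. Henri Poincaré, Probab. et Statist.* **42** 273–325.

[4] Birgé, L. (2013). Robust tests for model selection. In *From Probability to Statistics and Back: High-Dimensional Models and Processes*. IMS Collections **9** 47–64.

[5] Birgé, L., Magalhães, N. and Massart, P. (2015). A new V-fold type procedure based on robust tests. Available at arXiv:1506.04692.

[6] Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9** 1645–1712.

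[7] Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* **36** 1753–1758.

[8] Le Cam, L. M. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[9] Le Cam, L. M. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer-Verlag, New York.

[10] Modak, E., Balakrishnan, S. and Suresh, A. T. (2025). On robust hypothesis testing with respect to the Hellinger distance. Available at arXiv:2510.16750 (version of April 2026).
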